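# ε-Entropy and the Exact Size of Threshold Networks: Nodes, Connections and Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the leading constant, the size of the threshold networks needed to approximate bounded Lipschitz functions on $[0,\rho]^n$ to uniform error $\varepsilon$. The dimension $n$ is fixed, the Lipschitz constant $L$ refers to the maximum norm, $H$ is the $\varepsilon$-entropy of the class, and $\varepsilon\to0$. For layered networks with real weights, the least number of nodes is

$$(1+o(1))\left(\frac{n\rho L}{2\varepsilon}+\sqrt{\frac{8H}{\log_2H}}\right),$$

and four hidden layers attain it. For $n\ge3$ the weights of such a network can also be written in $(1+o(1))H$ bits.

We also find the exact trade-off between nodes and connections. Suppose the wiring is an arbitrary acyclic graph that may depend on the function. Then the best accuracy attainable with $N$ nodes and $W$ connections, where $N\le W\le N^2/2$, is determined by

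$$H\sim W\log_2\frac{N^3}{W}.$$

We extend this law to Hölder classes of every smoothness and, when $N=o(W)$, to weights restricted to $Q\ge W^\delta$ values.

## 1 INTRODUCTION

How large must a feedforward network be if it is to represent every function of a class to a given accuracy? Williamson [13] represented Lipschitz functions through their level sets. His network has three hidden layers (half-spaces, AND, OR) and at most

$$\frac{n\rho L}{2\varepsilon}+\frac1{\sqrt2\,\varepsilon}+\Big(1+\frac n{\sqrt2}\Big)\Big(\frac{\rho L}{4\varepsilon}\Big)^n \tag{1}$$

nodes. Its weights occupy $O(\varepsilon^{-n-1})$ bits, whereas the entropy $H$ has order $\varepsilon^{-n}$.

We allow general threshold nodes and one more layer, and replace both bounds by asymptotically exact ones. We then determine how the number of nodes depends on the number of connections and on the precision of the weights. Table 1 compares the node counts with earlier ones. Logarithms are to base 2.

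Table 1: Nodes needed for the Lipschitz class.

| Networks | Nodes | Source |
|---|---|---|
| Half-spaces, AND, OR | $O(\varepsilon^{-n})$ | [13] |
| Layered threshold | between orders $\varepsilon^{-1}$ and $\varepsilon^{-n}$ | [5] |
| Threshold with skip connections | $\varepsilon^{-n/2}$ up to logarithmic factors | [5] |
| ReLU, fixed sufficient depth | order $\sqrt{H/\log H}$ | [11, 9] |
| Layered threshold | $\sim n\rho L/(2\varepsilon)+\sqrt{8H/\log H}$ | Theorem 3 |
| Arbitrary threshold | $\sim2\sqrt{H/\log H}$ | Theorem 3 |
| Arbitrary threshold with $cH/\log H$ connections, $\frac12<c<2$ | $H^{(c+1)/(3c)+o(1)}$ | Theorem 3 |

The closest results with exact constants concern Boolean functions. By work of Nechiporuk [10] and Lupanov [7], the hardest function of $k$ variables needs asymptotically $2\sqrt{2^k/k}$ threshold gates. The idea that one weight can hold about $\log N$ bits belongs to that work; see also Maass [8]. Encoding a class in locally decodable pieces is Lupanov's principle of local coding [6]. Gashkov [3] studied circuits for Lipschitz functions in other bases, and Yarotsky [14] gained a logarithmic factor by combining a small codebook with wiring that depends on the function. Our lower bound is a count in the manner of Cover [2] and Baum and Haussler [1].

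The main new step is a construction that uses the information in the wiring and the information in the weights together, each at its full rate.

A *network* is a directed acyclic graph, without parallel edges, on $n$ inputs, some *nodes* and one output. A node computes $\mathbf 1[\sum_k w_kz_k\ge t]$ from the values $z_k$ of its predecessors. The output computes an affine function of its predecessors. Edges are called *connections* and their coefficients *weights*. A network is *layered* if its nodes form one or more hidden layers between the inputs and the output, and every connection joins consecutive layers.

We write $|x|$ for the maximum norm of a point and $\|g\|$ for the supremum norm of a function. Let $s=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$, and put

$$[g]_s=\max_{k_1+\dots+k_n=p}\ \sup_{x\ne y}\frac{|\partial^kg(x)-\partial^kg(y)|}{|x-y|^\alpha}.$$

Throughout, $F$ is either of the two classes on $[0,\rho]^n$ considered in [13]:

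- the *Lipschitz class* $F^{\rho,n}_{L,C}$, defined by $s=1$, $[f]_1\le L$ and $\|f\|\le C$;
- the *Hölder class* $F^{\rho,n}_{s,L,C(0)}$, defined by $[f]_s\le L$ and $|\partial^kf(0)|\le C$ for all derivatives of order at most $p$.

The positive parameters $n,s,\rho,L,C$ are fixed, and implied constants may depend on them. We put $d=n/s$ and $\sigma=\min(s,1)$.

## 2 ε-ENTROPY OF THE TWO CLASSES

Let $\mathcal H_\varepsilon(\mathcal G)$ be the logarithm of the least number of sets of diameter at most $2\varepsilon$ that cover $\mathcal G$. Each such set lies within $\varepsilon$ of its *centre*, the mean of its upper and lower envelopes. We use the following classical result [4; 12, p. 86].

**Theorem 1** *As $\varepsilon\to0$, $\mathcal H_\varepsilon(F^{\rho,n}_{s,L,C(0)})$ lies between two positive constant multiples of $\varepsilon^{-d}$.*

We need two auxiliary facts, which we prove for completeness. Let $U$ consist of the functions on $[0,1]^n$ with $[g]_s\le1$ whose Taylor polynomial of degree $p$ at $0$ vanishes. Put $h(t)=\mathcal H_t(U)$.

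**Lemma 1** *Let $\mathcal G$ be a set of functions on a cube of side $a$. Suppose it has diameter at most $A$ and that $[g]_s\le L$ for all $g\in\mathcal G$. There is $c_0=c_0(n,s)$ such that, for $t,u>0$ and $g\in\mathcal G$,*

$$\mathcal H_{t+u}(\mathcal G)\le h\Big(\frac t{La^s}\Big)+c_0\log\Big(2+\frac{A+La^s}u\Big), \tag{2}$$

$$|g(x)-g(y)|\le c_0\,(\|g\|+La^s)\,(|x-y|/a)^\sigma. \tag{3}$$

*Proof.* Place the cube at the origin and write $g=P+La^sg_0(\cdot/a)$, with $\deg P\le p$ and $g_0\in U$. By Taylor's theorem the members of $U$ are uniformly bounded and uniformly $\sigma$-Hölder. The polynomials $P$ therefore form a set of diameter $O(A+La^s)$ in a space of fixed dimension. Cover this set at accuracy $u$, by comparison of volumes, and cover the remainders at accuracy $t$. This gives (2). Equivalence of norms on polynomials of degree at most $p$ gives (3). ∎

**Lemma 2** *There is $B=B(n,s)\in(0,\infty)$ such that $h(t)\sim Bt^{-d}$ and, for both classes, $\mathcal H_\varepsilon(F)\sim B\rho^n(L/\varepsilon)^d$.*

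*Proof.* By Theorem 1 and (2), $h(t)\asymp t^{-d}$. Let $B$ and $B'$ be the lower and upper limits of $t^dh(t)$ as $t\to0$.

Fix $t_0,\eta,\Lambda>0$. Cover $U$ at accuracy $\Lambda t$ and cut the domain into $m^n$ equal cubes, where $m=\lceil(t_0/t)^{1/s}\rceil$. Applying (2) to each covering set on each cube gives

$$h((1+\eta)t)\le h(\Lambda t)+m^n\Big[h(t_0)+c_0\log\Big(2+\frac{2\Lambda+1/t_0}\eta\Big)\Big].$$

Multiply by $t^d$ and let $t\to0$. Then let $t_0\to0$ along a sequence realizing $B$. We obtain $(1+\eta)^{-d}B'\le\Lambda^{-d}B'+B$, and hence $B'=B$.

The upper bound for both classes follows from (2) with $t=\varepsilon-\varepsilon^2$ and $u=\varepsilon^2$. The Hölder class contains $U'=\{L\rho^sg(\cdot/\rho):g\in U\}$, which gives its lower bound.

For the Lipschitz class, let $\zeta(y)$ be the distance from $y$ to $2C\mathbb Z$. Then $\zeta(f+t)\in F$ for all $f\in U'$ and $t\in\mathbb R$. Cut the domain into $m^n$ equal cubes, now with $m=\lceil\varepsilon^{-1/2}\rceil$. Call a cube bad if $f+t$ takes a value in $C\mathbb Z$ on it. Each cube is bad for $O(1)$ of the shifts $t=Ck/m$, $0\le k<m$. So for some shift only $O(m^{n-1})$ cubes are bad.

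The function $f$ is determined to within $\varepsilon$ by the following data:

- this shift, and an $\varepsilon$-approximation of $\zeta(f+t)$;
- $O(1)$ bits per cube, saying that it is bad or naming the linear branch of $\zeta$ used on it;
- an $\varepsilon$-approximation of $f$ on each bad cube, which by (2) costs $O(m^n)$ bits.

Hence $\mathcal H_\varepsilon(U')\le\mathcal H_\varepsilon(F)+O(m^{2n-1})$, and the last term is $o(\varepsilon^{-n})$. ∎

## 3 A NETWORK REPRESENTATION BASED ON SWITCHING TIMES

We encode $f$ by about $H$ bits, cut these into words, and store each word in a single connection. The two ends of the connection spell the word. Its weight gives the position of the word, which we think of as the time at which the receiving node switches on. Counting the nodes that have switched on gives a running sum of the words, and the code is recovered from that sum.

Put

$$H=\mathcal H_\varepsilon(F),\qquad\lambda=\log(1/\varepsilon),\qquad\Gamma=2^{\lambda^{3/4}}.$$

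The construction has three parameters depending on $\varepsilon$: a number $G$, a power $T$ of $2^n$, and an integer $\ell_2\ge0$. We assume

$$\log T\asymp\lambda,\qquad T=O(G/\Gamma),\qquad G=O(H/\Gamma),\qquad\ell_2=O(\lambda), \tag{4}$$

and put

$$\ell_1=\lfloor\log(T/\lambda^7)\rfloor,\qquad\ell=\ell_1+\ell_2,\qquad J=\frac H{\ell G}.$$

**Proposition 1** *Assume (4) and let $\varepsilon\to0$. Every $f\in F$ is within $\varepsilon$ of a layered network with four hidden layers, of sizes at most*

$$\varepsilon^{-1/\sigma}\lambda^{O(1)},\qquad(1+o(1))J2^{\ell_2},\qquad(1+o(1))G,\qquad o(\Gamma).$$

*Its first-layer nodes have the form $\mathbf 1[x_k\ge t]$. It has at most*

$$(1+o(1))\frac H\ell+o(\Gamma)\,(J2^{\ell_2}+G)+\varepsilon^{-1/\sigma}\lambda^{O(1)} \tag{5}$$

*connections, with weights in a set of $O(T)$ numbers that is independent of $f$. If $\ell_2=0$, the graph too is independent of $f$.*

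*Proof.* We take $\rho=1$. In general, rescaling maps $F$ into a class of the same kind with constant $L\rho^s$, whose entropy is asymptotically the same by Lemma 2. The weights leaving the inputs then become $1/\rho$ instead of $1$.

*Step 1: the code.* Cut the domain into $m^n$ *cells* of side $a=1/m$, where $m$ is a power of two and $H/m^n\asymp\sqrt\lambda$. Then $(La^s/\varepsilon)^d\asymp\sqrt\lambda$. Group the cells into *patches*, which are dyadic cubes of $K\asymp\lambda^3$ cells.

On each patch let $P$ be the Taylor polynomial of $f$ of degree $p$ at the lowest corner. Expand it in monomials of $x$, and round the coefficients, which are $O(1)$, to multiples of $2^{-\lceil2\lambda\rceil}$. On every cell of the patch, $g=f-P$ satisfies $[g]_s\le L$ and $\|g\|\le\varepsilon\lambda^{c_1}$ for a constant $c_1$.

Let $\mathcal G$ be the set of all functions on a cube of side $a$ that obey these two bounds. Apply (2) with $t=(1-5/\lambda)\varepsilon$ and $u=\varepsilon/\lambda$, and use Lemma 2. This covers $\mathcal G$ at accuracy $(1-4/\lambda)\varepsilon$ by at most $2^r$ sets, for an integer

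$$r=(1+o(1))H/m^n+O(\log\lambda)\sim H/m^n. \tag{6}$$

Each cell thus receives a *symbol* $y\in\{0,1\}^r$.

By (3), a cell can be cut into $\lambda^{O(1)}$ dyadic *pixels*, on each of which every member of $\mathcal G$ varies by at most $\varepsilon/\lambda$. Let $\varphi(y,\pi)$ be the value of the centre of set $y$ at the lowest corner of pixel $\pi$, rounded as above.

Let $\hat x$ be $x$ truncated to $\nu$ binary digits in each coordinate, with $1=0.11\ldots$. We regard $x$ as belonging to the half-open cubes that contain $\hat x$. We can take $2^\nu\le\varepsilon^{-1/\sigma}\lambda^{O(1)}$ so that $2^{-\nu}$ is at most the side of a pixel and $|P(x)-P(\hat x)|\le\varepsilon/\lambda$. Then

$$\tilde f(x)=P(\hat x)+\varphi(y,\pi) \tag{7}$$

satisfies $\|f-\tilde f\|\le\varepsilon$, where $P$, $y$ and $\pi$ are the polynomial, symbol and pixel at $x$. The network will compute (7) exactly.

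*Step 2: addresses and the first two layers.* Call the dyadic cubes of $T$ cells *windows*. Choose a multiple $b$ of $\ell T^{1/n}$ with $rb^n/\ell\sim G$. This is possible because $\ell^nT=o(\ell G/r)$.

Cover the domain by a grid of cubic *blocks* of $b^n$ cells, giving zero data to cells outside the domain. By (6), $m^n/b^n\sim J\to\infty$, so there are $(1+o(1))J$ blocks. Cut each block along the first axis into $\ell$ equal *slabs*. Each slab is a union of windows.

A cell now has an address $(j,i,\omega,\tau)$, where

- $j$ is its block and $i\in\{1,\dots,\ell\}$ is its slab;
- $\omega\in\mathbb Z_{\ge0}^n$ is the position of its window within the slab;
- $\tau\in\{0,\dots,T-1\}$ is its *time*, meaning its position within the window.

The binary digits of $\tau$ are the digits of $\hat x$ that locate the cell in its window. We order them so that each patch is a *run* of $K$ consecutive times.

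The *address bits* are the digits of $\hat x$, the digits of the components of $\omega$, and the $\ell$ indicators of the value of $i$. There are $O(\lambda)$ of them, and each depends on one coordinate of $\hat x$.

The first layer consists of the nodes $\mathbf 1[x_k\ge t]$ with $t\in2^{-\nu}\mathbb Z\cap(0,1)$. Any $\{0,1\}$-valued function of one coordinate of $\hat x$ is an affine function of these nodes, with coefficients $0,\pm1$.

The second layer contains the address bits. It also contains a *source* $(j,u)$ for each block $j$ and each $u\in\{0,1\}^{\ell_2}$. This source fires exactly when $x$ is in block $j$ and entry $i(x)$ of the word $(1,\dots,1,u)\in\{0,1\}^\ell$ is $1$. That region is a product of $n$ sets, each a union of at most $\ell$ intervals. Comparing the sum of their $n$ indicators with $n$ realizes the source with $O(\lambda)$ connections.

*Step 3: storage.* Fix a block $j$, a window position $\omega$ and an index $\kappa\in\{1,\dots,r\}$. Let $y_\tau\in\{0,1\}^\ell$ be the word whose $i$th entry $y_\tau[i]$ is bit $\kappa$ of the symbol of cell $(j,i,\omega,\tau)$. Give each run $R$ a *mask* $\mu_R\in\{0,1\}^\ell$ and define

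$$z_\tau=y_\tau\oplus y_{\tau-1}\oplus\mu_R\qquad(\tau\in R),$$

omitting $y_{\tau-1}$ at the first time of the run. Split $z_\tau=(v_\tau,u_\tau)$ into $\ell_1$ and $\ell_2$ bits.

The masks can be chosen so that no $v$ occurs more than $(1+1/\lambda)T2^{-\ell_1}$ times among the $v_\tau$. To see this, choose them independently and uniformly. The number of occurrences of $v$ is a sum of independent variables in $[0,K]$, one per run, with total mean $T2^{-\ell_1}\ge\lambda^7$. By Chernoff's inequality it exceeds the bound with probability at most $\exp(-\lambda^5/(3K))=\exp(-\Omega(\lambda^2))$. There are only $2^{O(\lambda)}$ words $v$, so a union bound applies.

In the third layer put $\lfloor(1+1/\lambda)T2^{-\ell_1}\rfloor$ *storage nodes* of each type $(\kappa,\omega,v)$. They are shared by all blocks, and their number is at most $(1+1/\lambda)rb^n/\ell\sim G$.

For each $(j,\kappa,\omega)$, assign distinct storage nodes to the times $\tau$, giving $\tau$ a node of type $(\kappa,\omega,v_\tau)$. Connect the source $(j,u_\tau)$ to that node with weight $T-\tau$. A storage node then has at most one connection from the sources of each block.

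A storage node of type $(\kappa,\omega,v)$ fires when

$$\sum(\text{weight}\times\text{source})+\tau(x)-T-T\,V(x)\ge0. \tag{8}$$

Here $V(x)$ is the number of digits in which $\omega(x)$ differs from $\omega$, plus $1$ if $i(x)\le\ell_1$ and $v[i(x)]=0$. Both $\tau(x)$ and $V(x)$ are affine in the address bits.

Inequality (8) fails if $V(x)\ge1$ or if no connected source fires. So, for $x$ in block $j$, a node with no assignment in that block is silent. The node assigned to $(j,\kappa,\omega,\tau')$ fires exactly when

$$\omega(x)=\omega,\qquad\tau(x)\ge\tau',\qquad z_{\tau'}[i(x)]=1.$$

At the address $(j,i,\omega,\tau)$, the number of firing storage nodes with index $\kappa$ is therefore

$$S_\kappa=\sum_{\tau'\le\tau}z_{\tau'}[i].$$

Let $\tau_*$ be the first time of the run $R$ containing $\tau$. The number $S^*_\kappa=\sum_{\tau'<\tau_*}z_{\tau'}[i]$ depends only on $\kappa$ and the patch. Telescoping gives

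$$0\le S_\kappa-S^*_\kappa\le K,\qquad S_\kappa-S_\kappa^*\equiv y_\tau[i]+(\tau-\tau_*+1)\mu_R[i]\pmod 2. \tag{9}$$

*Step 4: side data.* Each patch has $O(r\lambda)$ *side bits*: the digits of the $r$ numbers $S_\kappa^*$, the $r$ mask bits $\mu_R[i]$, and the digits of the positive and negative parts of the coefficients of $P$.

For each of the $b^n/K$ positions of a patch within a block, and each index of a side bit, put a *side node* in the third layer. For every $j$ it is connected to the source $(j,1\dots1)$, which is the indicator of block $j$. The weight is the corresponding side bit of the patch at that position in block $j$. The node subtracts the number of address bits that contradict its position, and has threshold $1$.

Each side bit of the patch containing $x$ is then the sum of the side nodes with that index. There are $O(r\lambda b^n/K)=O(G/\lambda)$ side nodes. The third layer also copies the address bits.

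*Step 5: decoding.* By (9), the value $\varphi(y,\pi)$ is determined by the $r$ numbers $S_\kappa-S^*_\kappa$, the $r$ mask bits, and the $O(\log\lambda)$ digits of $\hat x$ that locate the pixel in its patch. Write these as consecutive fields of a binary integer $Z$. It has $O(r\log\lambda)$ digits, and it is a linear form in the third layer with coefficients $0$ or $\pm2^e$. For a suitable function $\psi$, set to zero at unused values,

$$\varphi(y,\pi)=\psi(Z)=\psi(0)+\sum_{k\ge1}\big(\psi(k)-\psi(k-1)\big)\mathbf 1[Z\ge k].$$

The sum needs $2^{O(r\log\lambda)}$ terms.

Expanding in digits writes $P(\hat x)$ as a sum of $\lambda^{O(1)}$ terms. Each is $\pm2^e$ times the product of one side bit and at most $p$ digits of $\hat x$. Each such product is a threshold function of the third layer.

These products and the indicators $\mathbf 1[Z\ge k]$ form the fourth layer. By repeating each node $O(\lambda)$ times, we may take all output weights of the form $\pm2^e$. The layer has $2^{O(\sqrt\lambda\log\lambda)}=o(\Gamma)$ nodes and does not depend on $f$.

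*Step 6: the count.* There is one source-to-storage connection per quadruple $(j,\kappa,\omega,\tau)$, which makes $(1+o(1))JG=(1+o(1))H/\ell$ in all. If $\ell_2=0$, we join every source to every storage node, using zero weights where necessary. This obeys the same bound and makes the graph independent of $f$.

The side nodes receive $O(JG/\lambda)$ connections from sources. The first layer and the address bits receive $O(\lambda2^\nu)$ connections. All others are covered by the middle term of (5).

Every weight is an integer in $[0,T]$ or has the form $\pm2^e$ with $|e|=O(\lambda)$. ∎

If the network need not be layered, two savings are possible. The second lets a node be a source for some inputs and a storage node for others.

**Proposition 2** *Assume (4) and allow arbitrary acyclic graphs.*

*(a) In the node and connection counts of Proposition 1, the terms $\varepsilon^{-1/\sigma}\lambda^{O(1)}$ may be replaced by $\lambda^{O(1)}$. The assertions about the weights and about independence of $f$ remain true.*

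*(b) If $\ell_2=0$ and $J\sim\binom D2G$ for a fixed integer $D\ge2$, then $(1+o(1))DG$ nodes and $(1+o(1))H/\ell$ connections suffice. The graph and the set of $O(\lambda T)$ weight values are independent of $f$.*

*Proof.* (a) The binary digits of $x_k$ are obtained successively as

$$\beta_e=\mathbf 1\Big[x_k-\sum_{e'<e}2^{-e'}\beta_{e'}\ge2^{-e}\Big].$$

Schoolbook arithmetic gives the other address bits and the digits of the block number $j$, using $\lambda^{O(1)}$ Boolean gates. Each gate is a threshold node. A source adds the indicators of its permitted slabs, subtracts the number of wrong digits of $j$, and has threshold $1$.

(b) Take $D$ ordered groups of $G'\sim G$ nodes. Choose $G'$ at least as large as the number of storage and side nodes, and with $\binom D2G'$ at least the number of blocks. By dividing $j$ by $G'$, give the blocks distinct names $(q,q',k)$ with $1\le q<q'\le D$ and $1\le k\le G'$.

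When $x$ is in block $(q,q',k)$, the groups are to have the following roles:

- group $q$ has the *source role*, and only its node $k$ fires;
- group $q'$ has the *storage role*, and imitates the storage and side nodes;
- every other group has the *silent role*.

A Boolean circuit with $\lambda^{O(1)}$ gates supplies each group with its three role indicators, and with their products with the address bits and the digits of $k(x)$.

Write the firing rule of the $l$th storage or side node as

$$\sum_jw_{jl}\mathbf 1[x\in\text{block }j]+A_l(x)\ge0.$$

Here $0\le w_{jl}\le T$, and $A_l$ is affine in the address bits with integer coefficients $O(\lambda T)$. For spare indices take $w_{jl}=0$ and $A_l=-1$.

Connect node $k$ of group $q$ to node $l$ of each later group $q'$ with weight $w_{(q,q',k),l}$. Node $l$ of any group has threshold $0$ and also receives

$$\mathbf 1_{\rm storage}\,A_l(x)-\mathbf 1_{\rm source}\cdot\#\{\text{digits in which }k(x)\text{ and }l\text{ differ}\}-\Lambda\mathbf 1_{\rm silent},$$

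where $\Lambda$ is the least power of two exceeding $DG'T$.

Silent groups output zero. The source group is preceded only by silent groups, so exactly its node $k(x)$ fires. This is the only firing node in the groups preceding the storage group, which therefore behaves as required.

Finally, take $D$ copies of the fourth layer, one reading each group. Silence a copy, by weights $-2^{O(\lambda)}$ from the role indicators, unless its group has the storage role. The number of connections is $\binom D2G'^2+o(\Gamma)G\sim JG=H/\ell$. ∎

## 4 NUMBER OF NODES, CONNECTIONS AND BITS NEEDED

Define

$$E(N,W,Q)=\inf_{\mathcal A}\ \sup_{f\in F}\ \inf_{\tilde f}\|f-\tilde f\|.$$

Here $\mathcal A$ ranges over sets of at most $Q$ real numbers, with $\mathcal A=\mathbb R$ if $Q=\infty$. The network $\tilde f$ has at most $N$ nodes and $W$ connections, and its weights lie in $\mathcal A$. Its depth, thresholds and output bias are unrestricted.

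**Theorem 2** *Let $W\to\infty$, with $N$ and $Q$ depending on $W$ and $N\le W\le N^2/2$. Assume either that $Q=\infty$, or that $N=o(W)$ and $Q\ge W^\delta$ for a fixed $\delta>0$. Then*

$$E(N,W,Q)\sim L\Big(\frac{B\rho^n}{WI}\Big)^{s/n},\qquad I=\log\frac{N^2}W+\log\min(N,Q). \tag{10}$$

*Equivalently, the entropy of $F$ at the best attainable accuracy is asymptotic to $WI$.*

*If the graph must be chosen before $f$, the same holds with $I=\log\min(N,Q)$.*

*If moreover $W\le N^2/4$ and $N\ge W^\gamma$ for a fixed $\gamma>\max(1,s)/n$, then layered networks with four hidden layers attain both asymptotic formulae.*

Thus a connection carries $\log(N^2/W)$ bits by its placement and $\log\min(N,Q)$ bits by its weight, and the two amounts add.

*Proof.* In all cases $I\asymp\log W$. Fix $\theta>0$ and define $\varepsilon$ by $B\rho^n(L/\varepsilon)^d=\theta WI$. Then $H\sim\theta WI$ and $\lambda\asymp\log W$. It suffices to show that, for large $W$, accuracy $\varepsilon$ is attainable if $\theta<1$ and unattainable if $\theta>1$.

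*Attainability.* Let $\theta<1$ and $N_0=\min(N,W/\Gamma)$, so that $N/\Gamma\le N_0\le N$. Take $T\asymp\min(N_0,Q)/\Gamma$. The $O(\lambda T)$ weight values then number fewer than $Q$.

Suppose first that $W\le N^2/4$. For large $W$ we also have $W\le N_0^2/4$. Take $G=\sqrt\theta N_0/2$. Take $\ell_2=\lfloor\log(N_0^2/(4W))\rfloor$ if the graph may depend on $f$, and $\ell_2=0$ otherwise. Then (4) holds, $\ell\sim I$, and

$$H/\ell\sim\theta W,\qquad J\sim2\sqrt\theta\,W/N_0,\qquad J2^{\ell_2}\le(1+o(1))\sqrt\theta N_0/2.$$

Since $\Gamma N_0\le W$, Proposition 2(a) gives a network with at most $(\sqrt\theta+o(1))N_0$ nodes and $(\theta+o(1))W$ connections. If $N\ge W^\gamma$, then

$$\varepsilon^{-1/\sigma}\lambda^{O(1)}=W^{\max(1,s)/n+o(1)}=o(N_0),$$

so the layered network of Proposition 1 obeys the same bounds.

Suppose next that $N^2/4<W\le N^2/2$. Fix $D$ with $\theta D/(D-1)<1$, and take $\ell_2=0$ and $G=(\theta W/\binom D2)^{1/2}$. Again (4) holds and $\ell\sim I$, and now $J\sim\binom D2G$. Proposition 2(b) gives $(\theta+o(1))W$ connections and $(1+o(1))DG$ nodes. This is within the budget because $DG\le N\sqrt{\theta D/(D-1)}$.

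*Unattainability.* Let $\theta>1$, and suppose each $f\in F$ has an admissible network $\tilde f$ with $\|f-\tilde f\|\le\varepsilon$. By Lemma 2, $F$ is a union of $2^{o(H)}$ sets of diameter at most $2\lambda\varepsilon$. Fix one of them, $F'$, and fix $f_0\in F'$.

Apply (3) to differences $f-f'$ on cubes of side $\asymp\varepsilon^{1/s}$. This gives a grid $X$ with $W\le|X|\le W\lambda^{O(1)}$ such that

$$\|f-f'\|\le\max_X|f-f'|+\varepsilon/\lambda\qquad(f,f'\in F').$$

Define the *signature* of $f\in F'$ as the list of integers $\lfloor(\tilde f(x)-f_0(x))\lambda/\varepsilon\rfloor$, $x\in X$. Functions with the same signature are within $2(1+1/\lambda)\varepsilon$ of each other.

The entries of a signature are $O(\lambda^2)$. It is therefore determined by a fixed list of $Y$ comparisons $\tilde f(x)\ge f_0(x)+k\varepsilon/\lambda$, where $|X|\le Y\le W\lambda^{O(1)}$.

We count the signatures arising from one graph, taking its nodes in topological order. Suppose the values on $X$ of all earlier nodes are given.

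- By Cover's bound on the number of linear dichotomies [2], a node with $k$ incoming connections has at most $2\sum_{i\le k}\binom Yi$ behaviours on $X$.
- If the output has $k$ incoming connections, the comparisons are $Y$ affine inequalities in $k+1$ unknowns. They have at most $\sum_{i\le k+1}\binom Yi$ joint outcomes. Indeed, choose one solution for each outcome, lower the right sides slightly, and count the cells of the resulting hyperplane arrangement.

For $0<\xi\le1$ we have $\sum_{i\le k}\binom Yi\le\xi^{-k}\exp(\xi Y)$. Take $\xi=W/(NY)$ and multiply these bounds. The logarithm of the number of signatures is at most

$$N+(W+1)\log\frac{NY}W+O(W)=W\log N+O(W\log\lambda).$$

For finite $Q$ there is a second bound. The weights can be chosen in at most $Q^W$ ways. After that, each threshold and the output bias contribute at most $Y+1$ behaviours. This gives $W\log Q+O(N\lambda)=W\log Q+o(W\lambda)$.

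Hence one graph yields at most $2^{W\log\min(N,Q)+o(W\lambda)}$ signatures. The number of graphs is at most

$$\sum_{w\le W}\binom{(N+n+1)^2}w\le2^{W\log(N^2/W)+O(W)}.$$

In either version of the theorem it follows that

$$\mathcal H_{(1+1/\lambda)\varepsilon}(F)\le o(H)+(1+o(1))WI.$$

By Lemma 2 the left side is asymptotic to $\theta WI$, a contradiction for large $W$. ∎

The next theorem replaces (1). In it the weights are real, the graph may depend on $f$, and "needed" refers to the worst $f\in F$.

**Theorem 3** *Let $\varepsilon\to0$ and $H=\mathcal H_\varepsilon(F)$.*

*(a) For the Lipschitz class in any fixed dimension $n\ge1$, the number of nodes needed for uniform error $\varepsilon$ by layered networks of unrestricted depth is*

$$(1+o(1))\left(\frac{n\rho L}{2\varepsilon}+\sqrt{\frac{8H}{\log H}}\right). \tag{11}$$

*Four hidden layers attain (11).*

*(b) For either class, arbitrary networks need $(2+o(1))\sqrt{H/\log H}$ nodes.*

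*(c) For either class, arbitrary networks need $(\frac12+o(1))H/\log H$ connections. If at most $cH/\log H$ connections are allowed, with $\frac12<c<2$ fixed, the number of nodes needed is $H^{(c+1)/(3c)+o(1)}$.*

*Proof.* (a) Apply Proposition 1 with

$$\ell_2=0,\qquad G=\sqrt{2H/\log H},\qquad T\asymp G/\Gamma. \tag{12}$$

Then $\ell\sim\frac12\log H$ and $J\sim G$. The last three hidden layers have at most $(1+o(1))\sqrt{8H/\log H}$ nodes in all.

Let $n\ge3$. Both the first layer and the first term of (11) are $o(G)$, which proves the upper bound. A layered network with $N$ nodes is a bipartite graph on $N'=N+n+1$ vertices, so it has at most $\lfloor N'^2/4\rfloor$ connections. Theorem 2, applied with these budgets, gives $H\le(\frac14+o(1))N^2\log N$. This is the lower bound.

Let $n\le2$. The second term of (11) is now $o(1/\varepsilon)$. Fix $\eta\in(0,1)$ and take the network (12) for accuracy $\eta\varepsilon$. Cut the domain into $M^n$ equal cubes, where $M=\lceil\rho L/(2(1-\eta)\varepsilon)\rceil$, and evaluate the network at the centre of the cube containing $x$. The error is at most $\varepsilon$.

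Every first-layer node has now become a constant or one of the $n(M-1)$ functions $\mathbf 1[x_k\ge j\rho/M]$. These functions can replace the first layer. The other layers have $o(1/\varepsilon)$ nodes, so letting $\eta\to0$ gives the upper bound.

For the lower bound with $n=2$, fix $0<\eta<\rho/2$. On each side of the square, let $f$ vanish within distance $\eta$ of the ends. In between, let it be piecewise linear with slopes $\pm L$ and values in $[0,\min(C,L\eta)]$. Two points on different sides either both have value zero or are at least $\eta$ apart. So $f$ is $L$-Lipschitz on the boundary. Extend it by $x\mapsto\min_y(f(y)+L|x-y|)$, with $y$ ranging over the boundary, and truncate at $C$. The result lies in $F$.

The boundary contains $(2-o(1))(\rho-2\eta)L/\varepsilon$ arcs with disjoint interiors, at the two ends of each of which $f$ differs by more than $2\varepsilon$. The output of a layered network depends only on its first layer, so some first-layer node must distinguish the two ends of each arc. (The same observation is used along a segment in [5].) A half-plane meets the boundary in a connected set, so one node serves at most two arcs. Letting $\eta\to0$ gives $(1-o(1))\rho L/\varepsilon$ nodes.

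For $n=1$, a zigzag with slopes $\pm L$ gives $(1-o(1))\rho L/(2\varepsilon)$ such intervals, and one node serves at most one of them.

(b) Any network with $N$ nodes has at most $\lfloor N'^2/2\rfloor$ connections. For $W=\lfloor N^2/2\rfloor$ we have $WI\sim\frac12N^2\log N$. By Theorem 2 the least $N$ therefore satisfies $H\sim\frac12N^2\log N$.

(c) A network with $W$ connections has at most $W$ nodes that affect the output. Theorem 2 with $N=W$ gives $H\sim2W\log W$ for the least $W$.

For the second assertion take $W=\lfloor cH/\log H\rfloor$ and $N=\lfloor H^\beta\rfloor$, with $\frac12<\beta<1$. Then $WI\sim c(3\beta-1)H$. By Theorem 2, accuracy $\varepsilon$ is attainable when $\beta>(c+1)/(3c)$ and unattainable when $\beta<(c+1)/(3c)$. ∎

By the definition of entropy, no fixed-length code can represent $F$ to accuracy $\varepsilon$ in fewer than $H$ bits. For $n\ge3$, one architecture attains this bound and (11) together. As in [13], we count the zero weights as well.

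**Theorem 4** *For the Lipschitz class with $n\ge3$ there is a fully connected architecture with four hidden layers and $(1+o(1))\sqrt{8H/\log H}$ nodes that approximates every $f\in F$ to within $\varepsilon$. With inputs measured in units of $\rho$, all its weights and thresholds can be listed in $(1+o(1))H$ bits.*

*Proof.* Take the network (12) and add the missing connections between consecutive layers, with weight zero.

There are at most $(1+o(1))H/\ell$ weights from sources to storage nodes. Each is an integer in $[0,T]$ and takes $\lceil\log(T+1)\rceil\sim\ell$ bits.

The remaining parameters number

$$O\big(G\varepsilon^{-1}\lambda^{O(1)}+G^2/\lambda+G\Gamma\big)=o(H/\lambda).$$

Each is a dyadic rational with $O(\lambda)$ digits, so together they take $o(H)$ bits. ∎

## 5 FURTHER WORK

Our layered network has one more hidden layer than that of [13]. We do not know whether three hidden layers can attain the constant in (11) when $n\ge3$. The fourth layer decodes an optimal code for the class, and it is not clear that a linear output can do this without loss.

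For Hölder classes, Theorem 2 shows that threshold networks obtain the whole benefit of smoothness promised by Theorem 1. Its layered part requires $N\ge W^\gamma$ with $\gamma>\max(1,s)/n$. Outside that range the first layer can dominate, and we have found its exact cost only for the Lipschitz class.

The constant $B(n,s)$ enters only through the entropy, and we have not evaluated it. All our results are for fixed dimension, and the error terms decay slowly. Estimates that remain sharp as $n$ grows would be of interest.
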